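# Number of Rigid Points of Polynomial Constraints: the Bézout Bound Holds Only up to Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

A point is rigid if it is isolated in the real solution set of a system of constraints. For systems of arbitrarily many equations of degree at most $d$ in $n$ unknowns, we prove that the Bézout number $d^n$ bounds the number of rigid points when $n\le 3$. For every $n\ge 4$ this bound fails once $d$ is large, even for systems with finitely many real solutions. For fixed $d\ge2$, the maximal numbers of rigid points, of connected components and of strict local minima have the same exponential growth rate in $n$. This rate exceeds $\frac32d-\frac23$; the classical upper bound is $2d-1$.

**Key words:** rigidity, abnormal extremum, polynomial constraints, Bézout bound, sums of squares

## 1 Introduction

Real constraints can isolate a point although their linearization admits nontrivial variations. Agrachev and Sarychev [1] showed for equality constraints that this rigidity follows from the abnormal second-order sufficient conditions. Sarychev and Tchemisova [11] proved the same for mixed constraints, and regard rigidity as a common phenomenon. We ask how common it can be: how many rigid points can one system have?

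Suppose that the constraints are equations of degree at most $d$ in $n$ unknowns. By Bézout's theorem, at most $d^n$ solutions are isolated in $\mathbb C^n$, and a grid attains this number over $\mathbb R$. An abnormal rigid point, however, may lie on a complex curve or surface of solutions, and then Bézout's theorem does not count it. The general bound is that of Milnor [10] and Thom [12]: the real solution set has at most $d(2d-1)^{n-1}$ connected components.

It is well known that the product of *unequal* degrees does not bound the number of isolated real solutions; see Fulton [6, Ch. 13], and Barone and Basu [2], who give a real substitute for Bézout's inequality. The standard example replaces several equations by the sum of their squares, and stays below $d^n$. The question whether $d^n$ itself is a bound goes back to Choi, Lam and Reznick [5]. They studied the largest finite number of real zeros of a sum of squares of forms of degree $d$, and showed that for ternary forms it is $d^2$. For a single plane curve with finitely many real points see [3]. The number of connected components can exceed $d^n$, as complete intersection curves with many ovals show, but ovals are not rigid points.

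A first counterexample is elementary. Consider nine quadratic equations in ten unknowns:

$$x_j^2=(y-j)(y-j-1),\quad j=\overline{1,8},\qquad x_9^2=(y-1)(9-y).\tag{1}$$

All right-hand sides are nonnegative only for $y\in\{1,\dots,9\}$, and at each of these values exactly two of them vanish. Thus (1) has exactly $9\cdot2^7=1152>2^{10}$ real solutions.

In Section 2 we find exactly in which dimensions the Bézout bound is valid for all degrees: these are $n\le3$, both for rigid points and for finite solution sets. In Section 3 we show that, as $n$ grows, rigid points are as numerous on the exponential scale as local minima of polynomial programs, and we estimate their common growth rate.

Several tools are borrowed. The plane curves of Section 2 are rational Harnack curves (see [9]). The separation of scales in Section 3 is in the spirit of Viro's patchworking (see [8]). Adding copies of one function to make critical values coincide is familiar from Chmutov's hypersurfaces [4]. We prove the properties of these constructions that we use.

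## 2 Rigid Points in Fixed Dimension: the Bézout Bound

Consider the system

$$H(x)=0,\qquad x\in\mathbb R^n,\tag{2}$$

where $H=(h_1,\dots,h_s)$, the $h_i$ are real polynomials of degree at most $d$, and $s$ is arbitrary. Let $S\subset\mathbb R^n$ be its solution set. The isolated points of $S$ are called *rigid*.

Denote by $R(n,d)$ the largest number of rigid points of such a system, and by $F(n,d)$ the largest cardinality of a finite set $S$. Then

$$d^n\le F(n,d)\le R(n,d)\le d(2d-1)^{n-1}.\tag{3}$$

Taking systems in disjoint sets of variables gives

$$R(n+n',d)\ge R(n,d)R(n',d),\qquad F(n+n',d)\ge F(n,d)F(n',d).\tag{4}$$

**Theorem 1 (Range of validity of the Bézout bound)**

*i) If $n\le3$, then $R(n,d)=F(n,d)=d^n$ for every $d\geq1$.*

*ii) If $n\ge4$ and $d\ge3$, then*

$$R(n,d)\ge\frac{(n-1)(d-1)(d-2)}2\,d^{n-2},\tag{5}$$

*which exceeds $d^n$ for $d\ge9$. Moreover, for each $n\ge4$,*

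$$\liminf_{d\to\infty}\frac{F(n,d)}{d^n}\ge\frac{2n-3}4>1.\tag{6}$$

**Remark.** The same threshold holds in the projective setting of [5]; see Corollary 1 below.

**Proof.** Part i) rests on the following estimate.

**Proposition 1** *Let $n\ge2$, and let real forms of degree $d\ge1$ have common zero set $Z\subset\mathbb CP^n$ of dimension at most one. Then the number of isolated points of $Z\cap\mathbb RP^n$ is at most*

$$d^{n-1}\max\Big\{d,\ \frac{(n-1)(d-1)}2\Big\}.\tag{7}$$

**Proof of Proposition 1.** No subvariety of dimension at least two lies in $Z$. Hence $n-1$ general real linear combinations of the forms define a complete intersection curve $X\supset Z$ of degree $d^{n-1}$, possibly nonreduced. We use standard facts on complete intersections and Serre duality [7, Ch. III]. In particular,

$$\omega_X=\mathcal O_X(e),\quad e=(n-1)(d-1)-2,\qquad H^0(X,\mathcal O_X(-1))=0.$$

Divide the irreducible components of $X$ among three reduced curves:

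- $B_0$ consists of the components not contained in $Z$;
- $B_1$ consists of those contained in $Z$ that have multiplicity one in $X$;
- $B_2$ consists of those contained in $Z$ that have multiplicity at least two.

These curves are invariant under conjugation, and their degrees satisfy

$$b_0+b_1+2b_2\le d^{n-1}.\tag{8}$$

One more general combination of the forms vanishes on no component of $B_0$. Thus $Z\cap B_0$ has at most $db_0$ points. An isolated real point of $Z$ lying on $B_i$, $i=1,2$, is a singular point of $B_i$, since a real arc passes through every smooth real point. It remains to count singular points.

Let $B$ be $B_1$ or $B_2$. Let $b$ be its degree, $\sigma(B)$ the number of its singular points, and $\tilde B$ its normalization. Since $\tilde B$ has at most $b$ components,

$$\sigma(B)\le\chi(\mathcal O_{\tilde B})-\chi(\mathcal O_B)\le b-\chi(\mathcal O_B).\tag{9}$$

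Let $\mathcal J\subset\mathcal O_X$ be the annihilator of the ideal of $B$. Then

$$\omega_B=\mathcal Hom_{\mathcal O_X}(\mathcal O_B,\omega_X)=\mathcal J(e),$$

so $\mathcal J$ is a torsion-free sheaf of rank one on $B$. By duality,

$$-\chi(\mathcal O_B)=\chi(\omega_B)=\chi(\mathcal J)+eb.\tag{10}$$

The sheaf $\mathcal J(-1)\subset\mathcal O_X(-1)$ has no nonzero global sections. Hence $\chi(\mathcal J)-b=\chi(\mathcal J(-1))\le0$, and (9), (10) give

$$\sigma(B_2)\le(e+2)b_2.$$

For $B=B_1$ the natural map $\mathcal J\to\mathcal O_B$ is an isomorphism at the generic point of each component. It is therefore injective, with cokernel of finite length, and $\chi(\mathcal J)\le\chi(\mathcal O_B)$. Now (10) gives $-2\chi(\mathcal O_B)\le eb_1$, whence

$$\sigma(B_1)\le\tfrac12(e+2)b_1.$$

The number of isolated real points is thus at most $db_0+\frac12(e+2)(b_1+2b_2)$. By (8) this does not exceed (7). □

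Now let $n=3$; we may assume $H\not\equiv0$. Write $h_i=pf_i$, where $p$ is the greatest common divisor of the $h_i$. Put $m=\deg p$ and $a=\max_i\deg f_i\le d-m$. Every rigid point is an isolated real zero of $p$ or an isolated real solution of $f_1=\dots=f_s=0$.

A punctured ball in $\mathbb R^3$ is connected, so an isolated zero of $p$ is a strict local extremum. After a small generic linear function is added to $p$, there is a nondegenerate critical point near each such zero. Bézout's theorem for the gradient shows that there are at most $m^3$ of them.

If $a=0$, the $f_i$ have no common zeros. Otherwise homogenize each nonzero $f_i$ in its own degree, and multiply it by all monomials that raise the degree to $a$. The resulting forms have no common factor, so their zero set in $\mathbb CP^3$ has dimension at most one. By Proposition 1 it has at most $a^3$ isolated real points.

Thus $R(3,d)\le m^3+a^3\le d^3$. By (3) and (4), this proves part i).

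Part ii) will be derived from the next Proposition, which is also used in Section 3.

**Proposition 2** *Let $1\le k\le r$. Then*

$$R(r+k,d)\ge\binom rk\binom{d-1}2^kd^{r-k}\qquad(d\ge3),\tag{11}$$

$$\liminf_{d\to\infty}\frac{F(r+k+1,d)}{d^{r+k+1}}\ge2^{-k}\binom rk.\tag{12}$$

*For $k=1$ the right-hand side of (12) can be replaced by $\frac r2+\frac14$.*

Indeed, (5) is (11) with $k=1$, $r=n-1$, and (6) is the last assertion with $r=n-2$. To prove Proposition 2 we need two Lemmas on plane curves.

**Lemma 1** *For $d\ge3$ there are a real polynomial $g(x,w)$ of degree $d$, containing the monomial $x^d$, and a closed subset $\Gamma$ of its real zero set such that:*

*a) for all large $|w|$ the polynomial $g(\cdot,w)$ has $d$ simple real roots;*

*b) the real zeros of $g$ outside $\Gamma$ form a finite set with at least $\binom{d-1}2$ elements.*

We call the zeros in b) *solitary*. They are isolated real zeros of $g$.

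**Proof of Lemma 1.** For $0\le\delta<1/d$ define $\gamma_\delta:\mathbb CP^1\to\mathbb CP^2$ by

$$\gamma_\delta(\zeta)=\Big(\zeta^d:(1-\zeta)^d:\prod_{i=1}^d(1-i\delta\zeta)\Big),$$

and identify $(x,w)$ with $(x:w:1)$. The maps $\gamma_\delta$ converge uniformly to $\gamma_0$ as $\delta\to0$.

For $\delta>0$ the image meets the line at infinity in the $d$ distinct real points $w/x=(i\delta-1)^d\neq0$, $i=\overline{1,d}$. So the image is a real curve of degree $d$, and $\gamma_\delta$ is birational onto it. Let $g=0$ be its affine equation. The leading form of $g$ is proportional to $\prod_i(w-(i\delta-1)^dx)$. Hence $g$ contains $x^d$, and a) holds.

Put $\Gamma=\gamma_\delta(\mathbb RP^1)\cap\mathbb R^2$. A real zero outside $\Gamma$ has two distinct conjugate preimages. By birationality there are finitely many such zeros.

For $\operatorname{Im}\zeta>0$ consider the triangle with vertices $0,1,\zeta$. Its angles at $0$ and $1$ are smooth coordinates on the upper half-plane. The point $\gamma_0(\zeta)=(\zeta^d,(1-\zeta)^d)$ is real when these angles equal

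$$i\pi/d,\quad j\pi/d,\qquad i,j\ge1,\quad i+j\le d-1.\tag{13}$$

The numbers $|x|^{1/d}$ and $|w|^{1/d}$ are the distances from $\zeta$ to $0$ and $1$, and they determine $\zeta$ up to conjugation. Thus (13) gives $\binom{d-1}2$ distinct real points outside the compact set $\gamma_0(\mathbb RP^1)$. By the implicit function theorem, applied to the arguments of $x$ and $w$, these points persist for small $\delta>0$. This proves b). □

The next Lemma says that most solitary zeros can be told apart from $\Gamma$ by a function whose degree does not grow with $d$.

**Lemma 2** *For each $\theta\in(0,1)$ there is an integer $D$ with the following property. For all large $d$ one can choose $g,\Gamma$ as in Lemma 1, and a quotient $\psi$ of two polynomials of degree at most $D$ with denominator positive on $\mathbb R^2$, so that:*

- *$0\le\psi\le1$ on $\mathbb R^2$, and $\psi<\theta$ on $\Gamma$;*
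- *$\psi>1-\theta$ at no fewer than $(1-\theta)d^2/2$ solitary zeros.*

**Proof of Lemma 2.** Let $K$ be the compact set of those $\zeta$ in the upper half-plane for which all angles of the triangle $0,1,\zeta$ are at least $\theta'$. Fix $\theta'>0$ so small that, for large $d$, the set $K$ contains at least $(1-\theta)d^2/2$ of the points (13).

For $c\in K$ put

$$\alpha=\frac{|\zeta|}{|c|},\qquad\beta=\frac{|1-\zeta|}{|1-c|},\qquad\kappa_c(\zeta)=\frac{\alpha\beta}{\max\{\alpha,\beta,1\}^3}.$$

The function $\kappa_c$ is continuous on $\mathbb CP^1$ and vanishes at infinity. It is at most $1$, with equality only at $c$ and $\bar c$. Choose $\lambda_c$ with $\max_{\mathbb RP^1}\kappa_c<\lambda_c<1$. The open sets $\{\kappa_c>\lambda_c\}$ cover $K$. Take a finite subcover, indexed by a set $K_0$ that does not depend on $d$.

For $c\in K_0$ define

$$E_c(x,w)=\frac{X^2W^2}{(X^2+W^2+1)^3},\qquad X=\frac x{|c|^d},\quad W=\frac w{|1-c|^d}.$$

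This function extends continuously to $\mathbb RP^2$. Whenever $\gamma_0(\zeta)$ is real,

$$\tfrac1{27}\,\kappa_c(\zeta)^{2d}\le E_c(\gamma_0(\zeta))\le\kappa_c(\zeta)^{2d}.$$

Put $E=\sum_{c\in K_0}\lambda_c^{-2d}E_c$. As $d\to\infty$, the function $E$ tends to zero uniformly on $\gamma_0(\mathbb RP^1)$. It tends to infinity uniformly on the images of the points (13) that lie in $K$.

So for large $d$ the function $\psi=E/(1+E)$ satisfies the required inequalities for the curve $\gamma_0$. With $d$ fixed, they persist for small $\delta>0$. One can take $D=6|K_0|$. □

**Proof of Proposition 2.** Choose affine functions $\ell_1,\dots,\ell_r$ on $\mathbb R^k$ such that any $k$ of them form a coordinate system and no $k+1$ have a common zero. For large $T$ consider the equations

$$g(x_j,T\ell_j(y))=0,\quad j=\overline{1,r},\qquad(x,y)\in\mathbb R^r\times\mathbb R^k.\tag{14}$$

Call an index $j$ solitary at a solution if $(x_j,T\ell_j(y))$ is a solitary zero of $g$.

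If $k$ indices are solitary, the corresponding zeros determine $y$, and then each $x_j$ has finitely many possible values. Hence the solutions with at least $k$ solitary indices are finite in number, and each of them is rigid.

Fix a set $J$ of $k$ indices, and prescribe a solitary zero for each $j\in J$. As $T\to\infty$, the point $y$ so determined tends to the common zero of the $\ell_j$, $j\in J$. Thus $|T\ell_j(y)|\to\infty$ for $j\notin J$, and by Lemma 1a) there are $d^{r-k}$ ways to complete the solution. For large $T$, different choices give different solutions. This proves (11).

To get a finite solution set, fix $\theta<1/(2r)$ and take $g,\psi$ from Lemma 2. Clearing the positive denominators in

$$\sum_{j=1}^r\psi(x_j,T\ell_j(y))-k+\frac12,$$

we obtain a polynomial $Q(x,y)$ of the same sign and of degree at most $rD$. It is negative at every solution of (14) with fewer than $k$ solitary indices. It is positive at no fewer than

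$$N=\binom rk\Big(\frac{(1-\theta)d^2}2\Big)^kd^{r-k}$$

of the solutions constructed above.

Let $p$ be a polynomial of degree $m=\lfloor d/2\rfloor$ with $m$ simple real roots. Add to (14) one variable $u$ and the equation

$$p(u)^2=\eta\,Q(x,y),\qquad\eta>0.$$

For large $d$ its degree is at most $d$. It forces $Q\ge0$, so the enlarged system has finitely many real solutions. For small $\eta$, each of the $N$ solutions extends in $2m$ ways. Letting $d\to\infty$ and then $\theta\to0$, we get (12).

For $k=1$ use instead the equation

$$p(u)^2=\eta\,Q(x,y)\,q(y)^2,\tag{15}$$

where $q$ has degree $m-rD$ and simple real roots. Equation (15) has degree $2m\le d$. Place the roots of $q$ so far out that they differ from the $y$-coordinates of the $N$ solutions, and that over each root all equations (14) have $d$ real roots.

A real solution of (14), (15) satisfies $Q\ge0$ or $q(y)=0$, so there are again finitely many. For small $\eta$ their number is at least

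$$2mN+(m-rD)\,d^r\,m=\Big(\frac{(1-\theta)r}2+\frac14+o(1)\Big)d^{r+2}.$$

Letting $\theta\to0$ completes the proof of Proposition 2 and of Theorem 1. □

**Corollary 1** *Consider sums of squares of real forms of degree $d$ in $n+1$ variables that have finitely many zeros in $\mathbb RP^n$. If $n\le3$, the largest number of zeros is $d^n$. If $n\ge4$, it exceeds $d^n$ for all sufficiently large $d$.*

**Proof.** A finite subset of $\mathbb RP^n$ lies in an affine chart, so the number of zeros is at most $F(n,d)$. The forms $\prod_{j=1}^d(x_i-jx_0)$, $i=\overline{1,n}$, have $d^n$ common zeros. This settles $n\le3$.

For $n\ge4$ take (14), (15) with $k=1$, $r=n-2$. Homogenize each equation in its own degree, and multiply it by all monomials that raise the degree to $d$. The leading forms of these equations contain $x_j^d$ and $u^{2m}$ respectively. Hence a common zero at infinity has $y\ne0$, and there are finitely many such zeros. The sum of squares of all the forms is the required example. □

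**Remark.** For $k=1$ the homogenized system (14) defines a curve in complex projective space. Thus for each $n\ge3$ the bound (7) is asymptotically sharp as $d\to\infty$.

## 3 Rigid Points in Growing Dimension: Exponential Rates

By (3), (4) and Fekete's lemma, the limits

$$\rho(d)=\lim_{n\to\infty}R(n,d)^{1/n},\qquad\varphi(d)=\lim_{n\to\infty}F(n,d)^{1/n}$$

exist, equal the corresponding suprema over $n$, and lie in $[d,2d-1]$. Along with (2), consider the problem

$$f(x)\to\min,\qquad H(x)=0,\tag{16}$$

where $f$ is also a polynomial of degree at most $d$. Let $M(n,d)$ be the supremum of the number of its strict local minimizers, and $C(n,d)$ the largest number of connected components of $S$.

**Theorem 2 (Growth of the number of rigid points)** *Let $d\ge2$.*

*i) For every $n$ we have $R(n,d)\le C(n,d)\le M(n,d)\le\rho(d)^n$. In particular, $R$, $C$ and $M$ have the same exponential growth rate.*

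*ii) This rate satisfies*

$$\rho(d)\ \ge\ \frac{3d-2+\sqrt{9d^2-4d+4}}4\ >\ \frac32d-\frac23.\tag{17}$$

*iii) For finite solution sets, $\varphi(d)>d$ for every even $d$, and*

$$\liminf_{d\to\infty}\frac{\varphi(d)}d\ge\frac{1+\sqrt3}2.$$

**Remark.** Thus the Bézout bound for rigid points fails by an exponential factor in every degree $d\ge2$. For quadrics, $1+\sqrt2\le\rho(2)\le3$. We do not determine the exact values of $\rho(d)$ and $\varphi(d)$.

**Proof.** i) Clearly $R\le C$. For almost every $a\in\mathbb R^n$, each component of $S$ has a unique point nearest to $a$. This point is a strict local minimizer of $\|x-a\|^2$ on $S$. Hence $C\le M$.

Now take $N$ strict local minimizers of (16). In $(\mathbb R^n)^m$ consider the system

$$H(x^1)=\dots=H(x^m)=0,\qquad f(x^1)+\dots+f(x^m)=c.\tag{18}$$

An $m$-tuple of the chosen minimizers is a strict local minimizer of the sum on $S^m$. So it is a rigid point of (18) when $c$ is its value.

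This value depends only on how many times each minimizer occurs. The $N^m$ tuples therefore give at most $(m+1)^N$ values, and for a suitable $c$ we obtain

$$R(mn,d)\ge N^m(m+1)^{-N}.$$

Taking $m$-th roots and letting $m\to\infty$ gives $N\le\rho(d)^n$.

ii) By i) it suffices to construct problems with many local minima. Put

$$A_0=d,\qquad A_i=\frac{d(d-1)}2\Big(\frac{d-2}2\Big)^{i-1}\quad(i\ge1),$$

with the convention $0^0=1$. We call an extremum on a regular level set *nondegenerate* if the Hessian of the restricted function is definite.

**Proposition 3** *For $r\ge1$, $k\ge0$ there is a problem (16) in $\mathbb R^{r+k}$, with $r$ equations of degree at most $d$ and a linear objective, whose number of strict local minimizers is at least*

$$\sum_{\substack{i_1+\dots+i_r=k\\ i_j\ge0}}A_{i_1}\cdots A_{i_r}.\tag{19}$$

We first derive (17). Let

$$A(\tau)=\sum_{i\ge0}A_i\tau^i=\frac{d(2+\tau)}{2-(d-2)\tau}.$$

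Summing (19) over the $n$ pairs with $r+k=n$, we see that $nM(n,d)$ is at least the coefficient of $\tau^n$ in

$$\frac1{1-\tau A(\tau)}=\frac{2-(d-2)\tau}{2-(3d-2)\tau-d\tau^2}.$$

These coefficients are nonnegative, so by i) the series converges for $|\tau|<1/\rho(d)$. The function has a pole at $\tau=1/\xi$, where $\xi$ is the positive root of $2\xi^2-(3d-2)\xi-d$. Hence $\rho(d)\ge\xi$. This quadratic polynomial takes the value $-\frac49$ at $\frac32d-\frac23$, and (17) follows.

All equations in Proposition 3 will be obtained from a single form.

**Lemma 3** *There is a real form $\Phi(z_0,\dots,z_{k+1})$ of degree $d$ such that the sets*

$$V_i=\{(z_0,\dots,z_i)\in\mathbb R^{i+1}:\ \Phi(z_0,\dots,z_i,1,0,\dots,0)=0\}$$

*have the following properties. The set $V_0$ consists of $d$ simple roots. For $1\le i\le k$ the coordinate $z_i$ has at least $2A_i$ nondegenerate local extrema on $V_i$, at points where the defining equation is regular.*

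**Proof of Lemma 3.** Let $P$ be a polynomial of degree $d-1$ with $d-1$ distinct positive roots. Put

$$\Phi=z_0^d+\sum_{l=0}^k\eta_l\,z_{l+1}^dP(z_l/z_{l+1}).$$

The $l$-th summand is a form divisible by $z_{l+1}$. Define

$$v_0=1,\qquad v_{l+1}(t_0,\dots,t_l)=v_l(t_0,\dots,t_{l-1})\,t_l^d+\eta_lP(t_l).$$

Set $z_{i+1}=1$. On the region $z_1\cdots z_i\ne0$ the ratios $t_l=z_l/z_{l+1}$, $0\le l\le i$, are coordinates. In them $V_i$ is given by $v_{i+1}=0$, and $z_i=t_i$.

For fixed $c\ne0$ and large $|\eta|$, the polynomial

$$ct^d+\eta P(t)\tag{20}$$

has $d$ simple nonzero real roots: $d-1$ near those of $P$, and one of large modulus. Its critical points are therefore real and nondegenerate, with nonzero critical values. Among them, $d-2$ are positive and close to the critical points of $P$. At these points the second derivative has the sign of $\eta P''$.

We choose $\eta_0,\eta_1,\dots$ successively. At the same time we construct finite sets $\mathcal E_l$ of nondegenerate local extrema of $v_l$, at which $v_l$ and $t_1,\dots,t_{l-1}$ are nonzero. Take $\eta_0$ large, and let $\mathcal E_1$ consist of the $d-1$ critical points of $v_1$. This also gives the assertion about $V_0$.

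Given $\mathcal E_l$, take $|\eta_l|$ so large that the above properties of (20) hold for both signs of $\eta_l$ and all $c=v_l(t^*)$, $t^*\in\mathcal E_l$. Let $t$ be one of the $d-2$ distinguished critical points of (20). Then $(t^*,t)$ is a critical point of $v_{l+1}$. The Hessian there is block diagonal, with blocks $t^dv_l''(t^*)$ and the second derivative of (20).

Changing the sign of $\eta_l$ changes the sign of the second block and preserves that of the first. For one of the two signs, at least half of these Hessians are therefore definite. This defines $\mathcal E_{l+1}$, with

$$|\mathcal E_{l+1}|\ge\frac{d-2}2\,|\mathcal E_l|.$$

Finally, let $t^*\in\mathcal E_i$, and let $t$ be any of the $d$ roots of $v_i(t^*)t^d+\eta_iP(t)$. Near $(t^*,t)$ the equation of $V_i$ reads

$$v_i(t_0,\dots,t_{i-1})=-\eta_iP(t_i)/t_i^d.$$

Since the root is simple, the right-hand side has nonzero derivative at $t$. So the equation is regular, and $z_i=t_i$ has a nondegenerate extremum on $V_i$ at this point. There are $d|\mathcal E_i|\ge2A_i$ such points. □

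**Proof of Proposition 3.** For $k=0$ take a grid. Let $k\ge1$. Choose affine functions $\ell_{jl}$, $j=\overline{1,r}$, $l=\overline{1,k+1}$, and a linear function $f$ on $\mathbb R^k$ in general position. This means that any $k$ of the $\ell_{jl}$ form a coordinate system, that all partial derivatives of $f$ in each such system are nonzero, and that no $k+1$ of the $\ell_{jl}$ have a common zero.

For small $\varepsilon>0$ consider the problem

$$f(y)\to\min,\qquad\Phi\big(x_j,\ \ell_{j1}(y),\ \varepsilon\ell_{j2}(y),\ \dots,\ \varepsilon^k\ell_{j,k+1}(y)\big)=0,\quad j=\overline{1,r}.\tag{21}$$

Fix $(i_1,\dots,i_r)$ with sum $k$. Let $y^*$ be the common zero of the $k$ functions $\ell_{jl}$, $l\le i_j$. Write

$$f=f(y^*)+\sum_j\sum_{l\le i_j}a_{jl}\ell_{jl},\qquad c_j=\ell_{j,i_j+1}(y^*).$$

All $a_{jl}$ and $c_j$ are nonzero. Introduce coordinates $z_{jl}$, $0\le l\le i_j$, on $\mathbb R^{r+k}$ by

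$$x_j=c_j\varepsilon^{i_j}z_{j0},\qquad\ell_{jl}(y)=c_j\varepsilon^{i_j+1-l}z_{jl}\quad(1\le l\le i_j).$$

For bounded $z$ we have $y=y^*+O(\varepsilon)$. Divide the $j$-th equation by $(c_j\varepsilon^{i_j})^d$, and replace $f$ by $(f-f(y^*))/\varepsilon$. As $\varepsilon\to0$, the data of (21) converge coefficientwise to those of the problem

$$\sum_{j:\,i_j\ge1}a_{j,i_j}c_j\,z_{j,i_j}\to\min,\qquad(z_{j0},\dots,z_{j,i_j})\in V_{i_j},\quad j=\overline{1,r}.\tag{22}$$

Problem (22) splits into $r$ independent problems. If $i_j=0$, choose any of the $d$ points of $V_0$. If $i_j\ge1$, choose one of the extrema from Lemma 3: a minimum when $a_{j,i_j}c_j>0$, and a maximum otherwise.

Each choice gives a nondegenerate minimum of (22) at which the constraints are regular. By the implicit function theorem it persists in (21) for small $\varepsilon$. Different tuples $(i_1,\dots,i_r)$ have different points $y^*$, so the minimizers obtained are distinct.

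Now multiply the functions $\ell_{jl}$ by independent uniform random signs. This preserves general position. For a fixed tuple, changing the sign of $\ell_{j,i_j+1}$ reverses $a_{j,i_j}c_j$ and leaves the other coefficients of (22) unchanged. The signs of these coefficients are therefore independent and uniform.

Consequently the expected number of minimizers contributed by the tuple is at least $A_{i_1}\cdots A_{i_r}$. Some choice of signs gives at least (19) minimizers in total. This proves Proposition 3, and with it part ii). □

iii) Let $d$ be even. In (1) replace each unknown $x$ by $Tp(x)$, where $p$ has degree $d/2$ and simple real roots, and $T$ is large. Each real solution of (1) gives exactly $(d/2)^{10}$ real solutions of the new system, and there are no others. Thus $F(10,d)\ge\frac98d^{10}$, so $\varphi(d)>d$.

Next, the numbers $a_m=\sum_k2^{-k}\binom{m-k}k$ satisfy $a_m=a_{m-1}+\frac12a_{m-2}$. Hence $a_m^{1/m}\to(1+\sqrt3)/2$. Apply (12) with $r+k=m$ to the largest term of the sum; for $k=0$ use (3). Since $\varphi(d)\ge F(m+1,d)^{1/(m+1)}$, we get

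$$\liminf_{d\to\infty}\frac{\varphi(d)}d\ge\Big(\frac{a_m}{m+1}\Big)^{1/(m+1)}.$$

Letting $m\to\infty$ completes the proof of Theorem 2. □

**Remark.** The rigid points that give (17) are of the kind described in [11]. Let $\hat x^1,\dots,\hat x^m$ be nondegenerate minimizers from Proposition 3, with Lagrange multipliers $\lambda^1,\dots,\lambda^m$. Then $(\lambda^1,\dots,\lambda^m,1)$ is an abnormal multiplier for the constraints (18). The Hessian of the corresponding Lagrange function is positive definite on the kernel of the linearized constraints. So the number of points at which the abnormal sufficient condition of [11, Theorem 1] holds can itself exceed the Bézout number by an exponential factor.
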